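# A homogeneous scoring rule that reproduces the likelihood in stationary time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneous scoring rules, such as the Hyvärinen score, need no normalising constant. The usual price is a loss of efficiency that depends on the model. We show that for a single long realisation this price can be avoided, by one rule chosen before any model is specified. The rule is a strictly proper weighted Hyvärinen score. Its estimator attains the information bound, and its differences have the local expansion and chi-squared limit of the log-likelihood ratio. This holds for Gaussian ARMA and long-memory ARFIMA models and for nonlinear Markov chains, with a version for Markov random fields.

We then modify the rule so that, keeping these properties, it also reproduces the log-likelihood ratio per observation between any two regular forecasts, true or false. The modified rule still uses only two derivatives of the log-density at the observed series.

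## 1 Introduction

For a long dependent record, the normalising constant is an integral over as many dimensions as there are observations. Score matching, due to Hyvärinen (2005) [16], avoids this integral. It minimises a proper scoring rule that is *homogeneous* (unchanged when the density is rescaled) and *2-local* (computed from two derivatives at the observation). The theory of such rules was developed by Parry *et al.* (2012) [23] and Ehm and Gneiting (2012) [13].

The statistical cost can be large. Columbu *et al.* (2019) [7] found an efficiency of about 0.07 for an AR(1) model with coefficient 0.9, against more than 0.7 for MA(1) models, and could extract no general principle. They also noted that standard errors involve two matrices that are hard to estimate. For independent data, Koehler *et al.* (2022) [19] related the loss to isoperimetric constants, and Nagai and Yano (2026) [22] characterised when a given rule is efficient in a given model. Under misspecification there is a further discrepancy: the Hyvärinen score and the likelihood can select different models (Shao *et al.* (2019) [25]).

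For independent samples, efficient estimators that avoid the normalising constant are known. They use test functions tailored to the model (Ebner *et al.* (2023) [12]), rich families of Stein features (Liu *et al.* (2019) [21]), a plug-in density estimate (Uehara *et al.* (2020) [27]), or noised versions of the model (Chewi *et al.* (2025) [6]). None minimises a homogeneous local rule fixed in advance. Kume and Walker (2026) [20] combine several weighted scores by the generalised method of moments, and stress the difficulty of choosing weights. For Gibbs fields, Almeida and Gidas (1993) [1] introduced estimating equations based on integration by parts, and Janžura (1997) [18] compared the efficiency of likelihood and pseudo-likelihood estimators.

Here we ask whether homogeneity and locality need cost anything for a single long series. We construct one sequence of strictly proper, homogeneous, 2-local rules that agrees with the log-score at both scales used in inference:

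* near the true distribution, with error $o_P(1)$, which gives full efficiency and Wilks' theorem without a sandwich correction;
* between arbitrary regular forecasts, with error $o_P(T)$, where $T$ is the number of observations.

To our knowledge no rule with either property was known.

Several ingredients are classical. These are optimal weighting of a growing set of moment conditions (Hansen (1982) [15], Chamberlain (1987) [5]), adaptation through an estimated score function (Bickel (1982) [3]), and a variance identity extending that of Stein (1981) [26]. Our limit argument is in the spirit of Bolthausen (1982) [4] and Comets and Janžura (1998) [8]. The new points are that the whole adaptation can be placed inside an exactly proper rule, and that it can be calibrated without a model or a mixing rate.

Section 2 builds proper rules from convex functions. Section 3 defines our rule and states the two main theorems. Section 4 treats Gaussian and Markov models, and Section 5 concludes. The theorems are proved in the Appendices.

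## 2 Scoring rules

Let $\mathcal P$ be the class of smooth positive densities on $\mathbb R^T$ that have all moments and whose first two log-derivatives grow at most polynomially. A loss $S(y,q)$ is *proper* if, for each $p\in\mathcal P$, the expectation $E_pS(Y,q)$ is minimised over $\mathcal P$ at $q=p$. It is *strictly proper* if there is no other minimiser. The symbols $\nabla$, $\operatorname{div}$ and $\partial_t$ refer to differentiation in $y$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L^p$ norms.

### 2.1 Weighted Hyvärinen scores

A field $W(y)$ of positive definite matrices defines the weighted Hyvärinen score (Dawid and Lauritzen (2005) [11])
$$\operatorname{div}(W\nabla\log q)+\tfrac12(\nabla\log q)^\top W\,\nabla\log q.\tag{1}$$
The choice $W=\mathrm{Id}$ gives the ordinary Hyvärinen score $H(y,q)$, which is strictly proper.

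For a smooth vector field $X$, put $\mathcal A_qX=\operatorname{div}X+X\cdot\nabla\log q$. Integration by parts with a cutoff gives Stein's identity
$$E_q\mathcal A_qX=0\qquad\text{whenever } E_q(|X|+|\mathcal A_qX|)<\infty.\tag{2}$$

### 2.2 Proper rules from convex functions

Let $V^1,\dots,V^k$ be smooth vector fields, bounded together with their first two derivatives. Set
$$z_q(y)=T^{-1}(\mathcal A_qV^1,\dots,\mathcal A_qV^k)^\top .$$
Let $\Phi(y,z)\ge0$ be smooth and convex in $z$, with $\Phi(y,0)=0$ and with $\Phi_{zz}$ and $\nabla_y\Phi_z/|z|$ bounded. The criterion $T\Phi(y,z_q)$ is usually not proper, but it can be corrected. Define
$$F(y,z)=\int_0^1\frac{\Phi(y,\lambda z)}{\lambda^2}\,d\lambda,\qquad \Xi(y,q)=\sum_{j=1}^kV^j(y)\cdot\nabla\{F_{z_j}(y,z_q(y))\}.$$

**Proposition 1.** *The rule $T\Phi(y,z_q(y))+\Xi(y,q)$ is homogeneous, 2-local and proper.*

*Proof.* The rule involves $q$ only through $\nabla\log q(y)$ and $\nabla^2\log q(y)$. The function $F$ is convex in $z$, and integrating the derivative of $\Phi(y,\lambda z)/\lambda$ gives $z\cdot F_z-F=\Phi$. Applying (2) under $p$ to the field $\sum_jV^jF_{z_j}(y,z_q)$ gives $E_p\Xi=-TE_p\{z_p\cdot F_z(Y,z_q)\}$. The expected score is therefore
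$$-TE_p\{F(Y,z_q)+(z_p-z_q)\cdot F_z(Y,z_q)\}\ \ge\ -TE_pF(Y,z_p),$$
with equality at $q=p$. ∎

These are key local rules in the sense of [23]. The use of the transform from $\Phi$ to $F$ is that it lets us prescribe the leading term.

## 3 Stationary models

We observe $Y=(y_t)_{t\in\Lambda}$, where $\Lambda=\{1,\dots,L\}^\nu$ and $T=L^\nu\to\infty$. Time series correspond to $\nu=1$. On sites, $|t|$ is the maximum norm. Put $\tau_ty=(y_{t+r})_{r\in\mathbb Z^\nu}$, with zeros outside $\Lambda$. A *local field* has components $X_t(y)=v(\tau_ty)$, where $v$ is a fixed smooth function of finitely many coordinates with bounded gradient.

### 3.1 The adaptive Hyvärinen score

In a Gaussian model with true covariance $\Gamma$, the weight $W=\Gamma/2$ makes the estimating function of (1) agree with that of the log-score at the true parameter. This suggests that the right weight is a feature of the process, which a long series can reveal.

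List as $v_1,v_2,\dots$ all the functions $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$, where $\omega$ is a finitely supported rational sequence on $\mathbb Z^\nu$. Allowing repetitions, arrange that the frequency of $v_j$ is supported in $|t|\le j$ and has $\sum|\omega_t|\le j$. Let $V^j$ be the local field of $v_j$, and write $V_a=\sum a_jV^j$.

Let $\mathcal G_n$ consist of the $n$-Lipschitz functions of $(x_t)_{|t|\le n}$ that are bounded by $n$. By the theorems of Arzelà–Ascoli and Fejér, there is an increasing sequence $N(n)\ge n$ with the following property. For each $g\in\mathcal G_n$ there is $a\in\mathbb R^{N(n)}$, with $|a|\le N(n)$, such that $\sum a_jv_j$ is bounded by $n$ and is within $1/n$ of $g$ whenever $\max_{|t|\le n}|x_t|\le e^n$.

For large $T$, let $k$ be the greatest integer with $N:=N(2^{k^2})\le\log T$. Then $k\to\infty$. The construction has three steps.

1. Let $\hat s=V_{\hat a}$, where $\hat a\in\mathbb R^N$ minimises
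$$T^{-1}(2\operatorname{div}V_a+|V_a|^2)+N^{-3}|a|^2.\tag{3}$$
2. Put $\hat e_t=(\partial_tV^j_t+\hat s_tV^j_t)_{j\le k}$. Cut $\Lambda$ into blocks $B$ along a grid of side $2^k$, and set
$$\hat\Sigma=T^{-1}\sum_B\Big(\sum_{t\in B}\hat e_t\Big)\Big(\sum_{t\in B}\hat e_t\Big)^\top,\qquad M=(\hat\Sigma+k^{-1}\mathrm{Id})^{-1}.$$
3. With $V=(V^1,\dots,V^k)$ and $\Phi(y,z)=\frac12z^\top M(y)z$, define
$$S_T(y,q)=T\Phi(y,z_q)+\Xi(y,q)+T^{-3/4}H(y,q).\tag{4}$$

By Proposition 1, $S_T$ is strictly proper. Up to a function of $y$, it is the score (1) with
$$W=T^{-1}VMV^\top+T^{-3/4}\mathrm{Id}.$$

The coefficients of (3), and those of $\hat\Sigma$ as a polynomial in $\hat a$, are averages of local terms. They are bounded by $N^C$, and each of their partial derivatives by $N^C/T$, where $C$ depends only on $\nu$. The ridge terms control the two matrix inversions. Hence, for all $y$,
$$|\hat a|+\|M\|+\|M^{-1}\|\le(\log T)^C,\qquad |\nabla M_{ij}|\le(\log T)^CT^{-1/2}.\tag{5}$$

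More generally, call a sequence of functions $\Phi$ as in §2.2 *admissible* if $\Phi=\frac12z^\top Mz$ for $|z|<(\log T)^{-2}$ and
$$\|\Phi_{zz}\|\le(\log T)^C,\qquad \|\nabla_y\Phi_z\|\le(\log T)^CT^{-1/2}|z|.\tag{6}$$
The quadratic choice is admissible by (5). The function $F$ inherits (6), and $|V^j|\le\sqrt T$, so the chain rule gives
$$|\Xi(y,q)|\le(\log T)^C\big(1+T^{-1/2}|\nabla\log q|+\|\nabla^2\log q\|\big).\tag{7}$$

### 3.2 Asymptotic results for a single series

Let $\Theta\subset\mathbb R^m$ be compact and convex, with the true value $\theta_0$ in its interior. Given a boundary condition $\xi$, which may be absent, $Y$ has density $p_\theta\propto\exp\ell_\theta$, with $\ell_\theta(y)$ smooth in $(\theta,y)$. Put $s_\theta=\nabla\ell_\theta$. We omit the subscript at $\theta_0$, and a dot denotes the derivative in $\theta$. The likelihood score, assumed square integrable, and the information per observation are
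$$u=\dot\ell-E(\dot\ell\mid\xi),\qquad I_T=T^{-1}Euu^\top .$$

Write $X_T\prec a_T$ if $\|X_T\|_p=O(T^\epsilon a_T)$ for all $p<\infty$ and $\epsilon>0$. The abbreviation "w.h.p." means with probability tending to one. We assume the following, for some $A,c,\gamma>0$ and $\delta\in(0,1]$.

* **(C1) Decay.** $E\|\nabla u\|_F^2\le AT$ and, for all $t$,
$$\|y_t\|_6+\|s_t\|_2+\sum_r(1+|t-r|)^\delta\|\partial_t\partial_r\ell\|_2\le A.$$
* **(C2) Smoothness.** For $|\alpha|\le2$, $\ \sup_\theta\{T^{-1/2}|\nabla\partial_\theta^\alpha\ell_\theta|+\|\nabla^2\partial_\theta^\alpha\ell_\theta\|\}\prec1$.
* **(C3) Shift invariance.** For each $n\le\log T$, some $g\in\mathcal G_n$ satisfies $T^{-1}\sum_tE\{s_t-g(\tau_tY)\}^2\le An^{-\delta}$.
* **(C4) Identifiability.** W.h.p., $T^{-1}|s_\theta-s|^2\ge c|\theta-\theta_0|^2-T^{-\gamma}$ for all $\theta$.

Our benchmark is the best system of local estimating equations $\mathcal A_{p_\theta}X^a=0$, chosen with knowledge of the model and of $\theta_0$. Consider $m$-tuples of local fields such that $T^{-1}(X^a\cdot\nabla u_b)_{a,b}\to\mathrm{Id}$ in probability, and let
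$$\varrho=\inf\ \limsup_T\ T^{-1}\sum_{a=1}^mE(\mathcal AX^a)^2,\qquad \mathcal A=\mathcal A_{p_{\theta_0}}.$$
Thus $\varrho$ is the infimum of the trace of the inverse Godambe information.

**Theorem 1.** *Assume (C1)–(C4) and $\varrho<\infty$. Let $\Phi$ be admissible, and let $\hat\theta$ minimise $S_T(\theta):=S_T(Y,p_\theta)$ over $\Theta$.*

*(i) For every $R$, $\ \limsup_TE\min\{T|\hat\theta-\theta_0|^2,R\}\le\varrho$.*

*(ii) If $I_T^{-1}\to\Omega$ and $\varrho\le\operatorname{tr}\Omega$, then*
$$\sqrt T(\hat\theta-\theta_0)=T^{-1/2}I_T^{-1}u+o_P(1)\xrightarrow{\mathcal D}N(0,\Omega).$$

*(iii) If in addition $\Omega$ is invertible then, uniformly for bounded $h$,*
$$S_T(\theta_0)-S_T(\theta_0+h/\sqrt T)=T^{-1/2}h^\top u-\tfrac12h^\top\Omega^{-1}h+o_P(1),\tag{8}$$
*and $2\{S_T(\theta_0)-S_T(\hat\theta)\}\xrightarrow{\mathcal D}\chi^2_m$.*

Part (i) says that one rule does as well as all local estimating equations, in every model satisfying the conditions. Section 4 shows that such equations reach the information bound. The right side of (8) is the expansion of the log-likelihood ratio in a locally asymptotically normal model.

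### 3.3 Misspecified forecasts

We now compare forecasts that may be far from the truth. Let $\mathcal Z_n$ be the set of functions $\zeta$ of finitely supported sequences such that, for some $\kappa_r\ge0$,
$$|\zeta(0)|\le n,\qquad|\zeta(x)-\zeta(x')|\le\sum_r\kappa_r|x_r-x'_r|,\qquad\sum_r(1+|r|)^{1/n}\kappa_r\le n.$$
Let $\mathcal C_n$ be the set of smooth functions $\ell$ on $\mathbb R^\Lambda$ with $\|\nabla^2\ell\|\le n$ such that, for some $\zeta\in\mathcal Z_n$,
$$\sum_t\{\partial_t\ell(x)-\zeta(\tau_tx)\}^2\le T^{-1/n}\Big(T+\sum_tx_t^4\Big)\quad\text{for all }x.\tag{9}$$
Put $\mathcal X_n=\{x:\sum x_t^4\le nT\}$. The class $\mathcal R_n$ of *regular forecasts* consists of the densities $q$ with $\log q\in\mathcal C_n$ and $\int_{\mathcal X_n}q\ge1/2$. These nonparametric classes increase with $n$.

**Theorem 2.** *There is an admissible $\Phi$, depending on no model, with the following property. Let $(y_t)_{t\in\mathbb Z^\nu}$ be stationary and ergodic with $Ey_0^4<\infty$. Suppose that the conditional law of each finite block given the rest has full support, and that for some $n_0$ the density $p$ of $Y$ given $\xi$ lies in $\mathcal R_{n_0}$ w.h.p. Then, for every $n$,*
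$$\sup_{q,q'\in\mathcal R_n}\Big|S_T(Y,q)-S_T(Y,q')-\log\frac{q'(Y)}{q(Y)}\Big|=o_P(T).$$

Theorem 1 applies to this rule as well. The likelihood ratio contains the normalising constants of $q$ and $q'$, although the rule receives only two log-derivatives at the single point $Y$. This is possible because every local configuration occurs somewhere in a long series, so the gradient at $Y$ reveals the whole interaction.

## 4 Examples

### 4.1 Gaussian linear time series

Write $\int$ for the mean over $[-\pi,\pi]$. Let $Y$ be a centred stationary Gaussian series with autocovariances $\int e^{ij\omega}f_\theta$, where
$$f_\theta(\omega)=\sigma^2|1-e^{i\omega}|^{-2d}\,|\alpha(e^{i\omega})/\phi(e^{i\omega})|^2 .$$
The polynomials $\alpha$ and $\phi$ have no zeros in the closed unit disc. Their coefficients, $\sigma^2>0$ and $d$ are smooth functions of $\theta$. Either $d=0$ throughout $\Theta$, or $0<d<1/2$ throughout. Put $g=\dot f/f$ and $I=\frac12\int gg^\top$.

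**Theorem 3.** *Suppose that $I$ is invertible and that $f_\theta\ne f$ for $\theta\ne\theta_0$. Then all parts of Theorem 1 hold, with $\Omega=I^{-1}$. The process also satisfies the hypotheses of Theorem 2, so its density is a regular forecast.*

This is the asymptotic covariance of exact maximum likelihood (Dahlhaus (1989) [9]). In particular the asymptotic relative efficiency is 1 in the AR(1), MA(1) and ARFIMA$(0,d,0)$ models of [7].

### 4.2 Markov chains and Markov random fields

Let $U_\theta$ be a smooth function of $\theta$ and $(x_t)_{|t|\le r_0}$, whose derivatives grow at most polynomially in $x$, uniformly in $\theta$. Let $\mathbf y=(y_t)_{t\in\mathbb Z^\nu}$ be stationary and ergodic, with all moments finite. For finite $B$ put
$$\ell_{B,\theta}=\sum_{t:\ \operatorname{dist}(t,B)\le r_0}U_\theta(\tau_t\mathbf y).$$
Suppose that $y_B$ has conditional density proportional to $\exp\ell_{B,\theta_0}$ given the other coordinates. Take $\xi=y_{\Lambda^c}$ and $\ell_\theta=\ell_{\Lambda,\theta}$, and put $\zeta_\theta=\partial_0\ell_{\{0\},\theta}$.

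**Theorem 4.** *Suppose that $\zeta_\theta\ne\zeta$ for $\theta\ne\theta_0$ and that the components of $\dot\zeta$ are linearly independent.*

*(i) The matrix $I_T^{-1}$ has a limit $\Omega$, and parts (i) and (ii) of Theorem 1 hold. Part (iii) holds if $I_T$ is bounded.*

*(ii) Suppose that $\nu=1$ and $\mathbf y$ is a Markov chain of order $r_0$ with log transition density $U$, and that $\dot U$ has mean zero given the past. Then $\Omega^{-1}=E\dot U\dot U^\top$, the full Fisher information.*

*(iii) If $U$ has bounded second derivatives in $x$, the hypotheses of Theorem 2 hold.*

### 4.3 Discussion

Evaluating the quadratic rule requires the gradient and Laplacian of $\log q$, $k$ Hessian–vector products, and $T(\log T)^C$ further operations. No integration or simulation is involved. However, our $k$ grows extremely slowly, and we make no claim about finite samples.

Theorem 2 is an existence result. Its function $\Phi$ is defined through integrals and an optimisation over $\mathcal C_n$, and offers no computational saving.

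For $\nu\ge2$ the information in Theorem 4 is that of the likelihood given the boundary. Antipersistent and non-invertible Gaussian series fall outside (C1).

## 5 Conclusions

For a single long realisation of the models considered here, the inefficiency of score matching comes from the Euclidean weight. It is not forced by homogeneity, locality or propriety. One universal weight removes the loss and restores the chi-squared calibration. A non-quadratic rule of the same order also recovers the log-likelihood per observation under misspecification. Finding versions that work well at realistic lengths remains open.

## Appendix A: Proof of Theorem 1

The positive constants $C$ and $\gamma$ may change from line to line, and $T$ is large. Fix a smooth $\psi:[0,\infty]\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty]$.

For a field $X$ with Jacobian $X'$, differentiation gives
$$X\cdot\nabla\mathcal AX=\mathcal A(X'X)-\operatorname{tr}(X'^2)+X^\top\nabla^2\ell\,X.$$
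For compactly supported $X$, two applications of (2) yield
$$E(\mathcal AX)^2=E\{\operatorname{tr}(X'^2)-X^\top\nabla^2\ell\,X\}.\tag{10}$$
The cutoff $\psi(|y|/R)$, with $R\to\infty$, extends (10) to fields with $X\in L^4$ and $X',\mathcal AX\in L^2$. This covers all uses below. By (C1) and Hölder's inequality,
$$E(\mathcal AX)^2\le\sum_t\big(\|\nabla X_t\|_2^2+A\|X_t\|_4^2\big).\tag{11}$$
In particular $Z_j=T^{-1/2}\mathcal AV^j$ satisfies $EZ_j^2\le j^2+A$. Put $Z=(Z_1,\dots,Z_k)^\top$.

The first lemma says that $\hat\Sigma$ acts as the covariance of $Z$, even after weighting by a statistic with small gradient. It takes the place of a mixing assumption.

**Lemma 1.** *Let $\varphi(Y,\xi)$ be smooth in $Y$, with $|\varphi|\le1$. For $i,j\le k$,*
$$|E\{(Z_iZ_j-\hat\Sigma_{ij})\varphi\}|\le C\big(k^32^{-\delta k/2}+k\|\nabla\varphi\|_2\big).$$

*Proof.* Put $n=2^{k^2}$. Take $g$ from (C3), and let $a$ be its coefficient vector from §3.1. A window of radius $n$ contains a value exceeding $e^n$ in modulus with probability at most $Cn^\nu e^{-n}$. Hence $T^{-1}E|V_a-s|^2\le Cn^{-\delta}$. Up to a term free of $a$, the criterion (3) equals
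$$T^{-1}|V_a-s|^2+2T^{-1/2}\sum_{j\le N}a_jZ_j+N^{-3}|a|^2.$$
Compare its values at $\hat a$ and $a$, using (5), $|a|\le N$ and $n\le N\le\log T$. This gives
$$T^{-1}E|\hat s-s|^2\le Cn^{-\delta}.$$

Define $e_t$ and $\Sigma$ like $\hat e_t$ and $\hat\Sigma$, with $s$ in place of $\hat s$. Then $\Sigma_{ij}=\sigma^i\cdot\sigma^j$, where $\sigma^j=T^{-1/2}(\sum_{t\in B}e^j_t)_B$. Applying (11) in each block gives $E|\sigma^j|^2\le Ck^2$. By Cauchy–Schwarz, $E|\hat\sigma^j-\sigma^j|^2\le C2^{\nu k}n^{-\delta}$. Thus
$$E|\hat\Sigma_{ij}-\Sigma_{ij}|\le Ck\,2^{(\nu k-\delta k^2)/2},$$
and it suffices to prove the lemma for $\Sigma$.

Let $Q_t$ be the sum of $e^j_r$ over the sites $r$ outside the block of $t$. Then $Z_iZ_j-\Sigma_{ij}=T^{-1}\sum_te^i_tQ_t$. Integrating by parts in $y_t$,
$$E\{(Z_iZ_j-\Sigma_{ij})\varphi\}=-T^{-1}\sum_tE\{V^i_t(\varphi\,\partial_tQ_t+Q_t\,\partial_t\varphi)\}.$$
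By (11), $EQ_t^2\le Ck^2T$. So the terms containing $\partial_t\varphi$ contribute at most $Ck\|\nabla\varphi\|_2$. For the other terms, note that
$$\partial_te^j_r=\partial_t\partial_rV^j_r+s_r\,\partial_tV^j_r+V^j_r\,\partial_t\partial_r\ell ,$$
and that the first two summands vanish for $|t-r|>k$. Hence $E|\partial_tQ_t|\le Ck^2$ for every $t$. If $t$ is farther than $k2^{k/2}$ from all other blocks, (C1) improves this to $A2^{-\delta k/2}$. The remaining sites form a fraction at most $Ck2^{-k/2}$ of $\Lambda$. ∎

**Lemma 2.** *If $\sup_\theta EX_T(\theta)^2=O(T^{-a})$ for some $a>0$, and $\sup_\theta|\partial_\theta X_T|\prec1$, then $\sup_\theta|X_T|\le T^{-\gamma}$ w.h.p.*

*Proof.* A net of mesh $T^{-a/(2m)}$ has $O(T^{a/2})$ points, so the maximum over it is $O_P(T^{-a/4})$. The derivative bound controls the remaining points. ∎

**Step 1: localisation.** We have
$$H(Y,p_\theta)-H(Y,p)=\mathcal A(s_\theta-s)+\tfrac12|s_\theta-s|^2.$$
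By (10) and (C2), $E\{\mathcal A(s_\theta-s)\}^2=O(T^{1+\epsilon})$ uniformly in $\theta$. Lemma 2 therefore bounds $\sup_\theta|\mathcal A(s_\theta-s)|$ by $T^{1-\gamma}$ w.h.p.

Next, $\sup_\theta|\Xi|\prec1$ by (7). Also $\Phi\ge0$, and at $\theta_0$ we have w.h.p. $T\Phi=\frac12Z^\top MZ=O_P(T^\epsilon)$. The inequality $S_T(\hat\theta)\le S_T(\theta_0)$ thus implies
$$H(Y,p_{\hat\theta})-H(Y,p)\le O_P(T^{3/4+\epsilon}).$$
By (C4), $|\hat\theta-\theta_0|\le T^{-\gamma_0}$ w.h.p., for some $\gamma_0\in(0,1/2)$.

**Step 2: expansion.** Put $\beta=T^{-1}(V^j\cdot\nabla u_a)_{j\le k,\,a\le m}$ and $K=\beta^\top M\beta$. Let $\theta=\theta_0+h/\sqrt T$ range over the ball of Step 1. By (C2) and Taylor's theorem,
$$|\sqrt T\,z_{p_\theta}-Z-\beta h|\le X_TT^{-\gamma_0}|h|,\qquad X_T\prec1.$$
In particular $|z_{p_\theta}|<(\log T)^{-2}$ throughout the ball w.h.p., and there $\Phi=F=\frac12z^\top Mz$. Then $\Xi$ is affine in $\ell_\theta$, and its $\theta$-derivative is bounded by a variable $\prec1$. Moreover $\sup_\theta|\partial_\theta H|\prec T$. It follows that w.h.p., throughout the ball,
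$$\big|S_T(\theta)-S_T(\theta_0)-h^\top\beta^\top MZ-\tfrac12h^\top Kh\big|\le T^{-\gamma}(1+|h|^2).\tag{12}$$

**Step 3: a bound on $K^{-1}$.** Put $\mu=\operatorname{tr}K^{-1}$, with $\mu=\infty$ if $K$ is singular. We claim that
$$\limsup_TE\min(\mu,R)\le\varrho\qquad\text{for every }R.\tag{13}$$

Let $v$ generate a local field. Cut $v$ off outside a large ball, extend it periodically with period in $2\pi\mathbb N$, and take a Fejér sum $\tilde v$. Since $\|y_t\|_6\le A$, this makes $\|(v-\tilde v)(\tau_tY)\|_4$ and $\|\nabla(v-\tilde v)(\tau_tY)\|_2$ as small as we wish, uniformly in $t$ and $T$.

Apply this to a nearly optimal tuple in the definition of $\varrho$, and use (11) and $E\|\nabla u\|_F^2\le AT$. For each $\epsilon\in(0,1)$ we obtain a fixed matrix $c$, with $m$ columns and finitely many nonzero rows, such that for large $T$
$$E|c^\top Z|^2\le\varrho+\epsilon,\qquad\Pr(\|c^\top\beta-\mathrm{Id}\|>\epsilon)\le\epsilon .$$
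The matrix Cauchy–Schwarz inequality gives $K\succeq\beta^\top c\,(c^\top M^{-1}c)^{-1}c^\top\beta$. So, outside the exceptional event,
$$\mu\le(1-\epsilon)^{-2}\operatorname{tr}\{c^\top(\hat\Sigma+k^{-1}\mathrm{Id})c\}.$$
By Lemma 1 with $\varphi=1$, this trace has mean $E|c^\top Z|^2+o(1)$. Letting $\epsilon\to0$ proves (13). In particular $\limsup\Pr(\mu>R)\le\varrho/R$.

**Step 4: proof of (i).** Where $K$ is invertible, put $G=M\beta K^{-1}$ and $h^*=-G^\top Z$. Elsewhere set both to zero. Then $h^*$ minimises the quadratic in (12). Since $G^\top M^{-1}G=K^{-1}$,
$$G^\top\beta=\mathrm{Id},\qquad G^\top\hat\Sigma G\preceq K^{-1},\qquad\|G\|_F^2\le k\mu .$$

Fix $R$ and put $\chi=\psi(\mu/R)$. Let $w=\chi\,w_0(K^{-1})$, where $w_0$ is any fixed smooth function with values in $[0,1]$. By (5) and (C2), the entries of $M$ and $\beta$ are $\prec1$ and their gradients are $\prec T^{-1/2}$, uniformly in the indices. Because $\|K^{-1}\|\le2R$ on the support of $\chi$, the same holds for $wG_{ia}$ and $wG_{ia}G_{jb}$.

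Apply Lemma 1 to $\varphi=wG_{ia}G_{jb}/(2kR)$ and sum over $i$ and $j$. The total error is $O(k^62^{-\delta k/2}+T^{-1/2+\epsilon})$. Hence
$$E(w\,h^*h^{*\top})\preceq E(wK^{-1})+o(1).\tag{14}$$
With $w=\chi$, (13) gives $E\chi|h^*|^2\le\varrho+o(1)$. Letting $R\to\infty$ shows that $h^*=O_P(1)$ and that $\limsup E\min(|h^*|^2,R')\le\varrho$ for each $R'$.

Now compare (12) at $\hat h=\sqrt T(\hat\theta-\theta_0)$ and at $h^*$. W.h.p.,
$$\tfrac12(\hat h-h^*)^\top K(\hat h-h^*)\le T^{-\gamma}(2+|\hat h|^2+|h^*|^2).$$
As $\mu=O_P(1)$, this gives $\hat h=h^*+o_P(1)$, and (i) follows.

**Step 5: proof of (ii).** Put $\Psi=T^{-1/2}I_T^{-1}u$, so that $E\Psi\Psi^\top\to\Omega$. Let $f$ be a smooth function on $\mathbb R^m$ with bounded gradient $f'$. Apply (2) to the fields $wf(\Psi)\sum_jG_{ja}V^j$. The terms containing $\nabla(wG_{ja})$ contribute $o(1)$, and $G^\top\beta=\mathrm{Id}$. Therefore
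$$E\{w\,h^*f(\Psi)\}=\Omega\,E\{w\,f'(\Psi)\}+o(1).\tag{15}$$
Taking $f$ linear and using (13) and (14),
$$E\chi|h^*-\Psi|^2\le E\chi\mu-2\operatorname{tr}\Omega\,E\chi+\operatorname{tr}\Omega+o(1)\le2(\operatorname{tr}\Omega)^2/R+o(1).\tag{16}$$
Since $R$ is arbitrary, $h^*=\Psi+o_P(1)$.

Next take $f(x)=e^{ia\cdot x}$ and $w=\chi$ in (15), use (16), and let $R\to\infty$. We find
$$E\Psi e^{ia\cdot\Psi}=i\Omega a\,Ee^{ia\cdot\Psi}+o(1).$$
The variables $\Psi$ are bounded in $L^2$. So the characteristic function $\varphi$ of any weak limit solves $\varphi'(a)=-\Omega a\,\varphi(a)$, and the limit is $N(0,\Omega)$.

**Step 6: proof of (iii).** For a unit vector $a$, (14)–(16) give
$$E(w\,a^\top K^{-1}a)\ge E\{w(a^\top h^*)^2\}-o(1)\ge a^\top\Omega a\,Ew-CR^{-1/2}-o(1).$$
Choose $w_0$ equal to 1 where $a^\top(K^{-1}-\Omega)a\le-\epsilon$ and to 0 where this quantity is nonnegative. Letting $R\to\infty$ shows that $a^\top(K^{-1}-\Omega)a\ge-o_P(1)$.

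Summed over an orthonormal basis containing $a$, these quantities give $\mu-\operatorname{tr}\Omega$. By (13) and $\varrho\le\operatorname{tr}\Omega$, this sum must tend to zero in probability, and then so must each term. Thus $K\to\Omega^{-1}$ in probability, and
$$-\beta^\top MZ=Kh^*=T^{-1/2}u+o_P(1).$$
Substitution in (12) gives (8). It also gives $2\{S_T(\theta_0)-S_T(\hat\theta)\}=\Psi^\top\Omega^{-1}\Psi+o_P(1)$, which converges in law to $\chi^2_m$. ∎

## Appendix B: Proof of Theorem 2

**Construction.** The class $\mathcal C_n$ is convex and symmetric. On the convex set $\mathcal X_n$ its members satisfy $|\nabla\ell|\le Cn^2\sqrt T$. Let $y^{(n)}$ be the point of $\mathcal X_n$ nearest to $y$. Put
$$b(\ell,y)=T^{-1}V(y)^\top\nabla\ell(y),\qquad D(y)=T^{-1}(\operatorname{div}V^j)_{j\le k},$$
so that $z_q=D+b(\log q,\cdot)$. Write $\operatorname{osc}_n$ for oscillation over $\mathcal X_n$. For $n\le k$ define
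$$\mathcal L_n(\ell,y)=T^{-1}\Big\{\log\int_{\mathcal X_n}e^{\ell}-\ell(y^{(n)})\Big\},$$
$$\mathcal M_n(y,z)=\inf_{\ell\in\mathcal C_n}\big\{\mathcal L_n(\ell,y)+k\,|z-D(y)-b(\ell,y^{(n)})|\big\},$$
$$\Delta_n(y)=\sup_{\ell\in\mathcal C_n}\big\{T^{-1}\operatorname{osc}_n\ell-k\,|b(\ell,y^{(n)})|\big\}\ \ge0 .$$

Since $\mathcal L_n$ is convex in $\ell$, the function $\mathcal M_n$ is convex and $k$-Lipschitz in $z$. Both $\mathcal M_n$ and $\Delta_n$ are Lipschitz in $y$ with constant $k^CT^{-1/2}$.

For $\ell,\ell'\in\mathcal C_n$ we have $(\ell-\ell')/2\in\mathcal C_n$, so
$$|\mathcal L_n(\ell,y)-\mathcal L_n(\ell',y)|\le T^{-1}\operatorname{osc}_n(\ell-\ell')\le2\Delta_n(y)+k|b(\ell-\ell',y^{(n)})|.\tag{17}$$
For $y\in\mathcal X_n$ and $q\in\mathcal R_n$, it follows that
$$|\mathcal M_n(y,z_q(y))+T^{-1}\log q(y)|\le2\Delta_n(y)+T^{-1}\log2.\tag{18}$$

The error bound $\Delta_n$ depends only on the data, so the rule can use it to select $n$. Put $a_n=\psi(n\Delta_n)$ and $w_n=a_n\prod_{n<i\le k}(1-a_i)$, so that $\sum w_n\le1$. Define
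$$\Phi_0(y,z)=\Big[\sum_{n\le k}w_n(y)\{\mathcal M_n(y,z)-\mathcal M_n(y,0)\}-2/k\Big]_+ .$$
This function is convex and $k$-Lipschitz in $z$, and it vanishes for $|z|\le2k^{-2}$. It is Lipschitz in $y$ with constant $k^CT^{-1/2}(1+|z|)$.

Mollify $\Phi_0$ over radius 1 in $y$ and over radius $k^{-3}$ in each coordinate of $z$. The result $\Phi_1$ is smooth, nonnegative and convex in $z$, and it vanishes for $|z|\le k^{-2}$. Placing one $z$-derivative on the mollifier shows that it satisfies (6). Also
$$|\Phi_1-\Phi_0|\le k^{-1}+k^CT^{-1/2}(1+|z|).$$

Let $\eta$ be smooth, even and convex, with $\eta(x)=x^2/2$ on $[0,1]$ and $\eta$ affine on $[2,\infty)$. With $\lambda=1/\log T$, set
$$\Phi=\Phi_1+\lambda^2\eta(|M^{1/2}z|/\lambda).$$
By (5), $\Phi$ is admissible.

Fix $n$. For $y\in\mathcal X_n$ and $q\in\mathcal R_n$ we have $|z_q|\le Ck^{3/2}$. The last term of $\Phi$ is then $O(k^2/\log T)=o(1)$. Together with (7) and $|H|\le CT$, this gives, uniformly in such $y$ and $q$,
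$$T^{-1}S_T(y,q)=\Phi_0(y,z_q)+o(1).\tag{19}$$

**Lemma 3.** *For each fixed $n>Ey_0^4$, $\ \Delta_n(Y)\to0$ almost surely.*

*Proof.* By the ergodic theorem, $Y\in\mathcal X_n$ eventually. Each $\zeta\in\mathcal Z_n$ extends by continuity to almost every realisation $\mathbf y$ of the whole process. Use the norm
$$\|\zeta\|_*=\|\zeta(\mathbf y)\|_2+\sup_T\sup_{x\in\mathcal X_n}\Big\{T^{-1}\sum_t\zeta(\tau_tx)^2\Big\}^{1/2}.$$
Setting the coordinates beyond radius $R$ to zero changes $\zeta$ by $O(R^{-1/n})$ in this norm. The truncated functions are uniformly Lipschitz, and fourth moments are bounded. By Arzelà–Ascoli, $\mathcal Z_n$ is therefore compact.

Apply the ergodic theorem to the truncations of a countable dense subset. Almost surely, for all $j$ and all $\zeta\in\mathcal Z_n$,
$$T^{-1}\sum_t(v_j\zeta)(\tau_tY)\to E(v_j\zeta)(\mathbf y).$$

Fix such a realisation, and suppose that $\Delta_n(Y)>\epsilon$ infinitely often. Along these $T$ there are $\ell_T\in\mathcal C_n$ with $\operatorname{osc}_n\ell_T>\epsilon T$ and $|b(\ell_T,Y)|\le C/k$. Pass to a subsequence along which the functions $\zeta_T$ of (9) converge to some $\zeta$. Then $E(v_j\zeta)(\mathbf y)=0$ for all $j$, so $\zeta(\mathbf y)=0$ almost surely.

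By full conditional support and continuity, $\zeta$ still vanishes when the coordinates of $\mathbf y$ within radius $R$ are replaced by arbitrary values. For $x$ supported within that radius, this gives $|\zeta(x)|\le\sum_{|r|>R}\kappa_rE|y_r|$. Letting $R\to\infty$ shows that $\zeta\equiv0$. By (9), $\sup_{\mathcal X_n}|\nabla\ell_T|=o(\sqrt T)$. Hence $\operatorname{osc}_n\ell_T=o(T)$, a contradiction. ∎

**Conclusion.** Fix $n>\max(n_0,Ey_0^4)$. W.h.p. we have $Y\in\mathcal X_n$, $p\in\mathcal R_n$ and $a_n=1$. The weights $w_i$ then sum to one. They are carried by indices $i\ge n$ with $\Delta_i\le2/i$.

By (10), applied given $\xi$, $E(Z_j^2\mid\xi)\le j^2+n$ when $p\in\mathcal R_n$. So $k|z_p|=o_P(1)$, and we may replace $\mathcal M_i(Y,0)$ by $\mathcal M_i(Y,z_p)$. From (18) and (19),
$$\sup_{q\in\mathcal R_n}\Big|T^{-1}S_T(Y,q)-\Big[T^{-1}\log\frac{p(Y)}{q(Y)}\Big]_+\Big|\le\frac8n+o_P(1).\tag{20}$$

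It remains to remove the positive part. Cover $\mathcal Z_n$ by finitely many balls of radius $\epsilon$. For each ball choose one member of $\mathcal R_n$ whose $\zeta$ lies in it, if there is one. By (9) and the first inequality in (17), every $T^{-1}\log q(Y)$ is within $C_n\epsilon+o(1)$ of its value at a chosen member. For each chosen member, Markov's inequality gives $\Pr\{q(Y)>e^{\epsilon T}p(Y)\}\le e^{-\epsilon T}$. Hence
$$\inf_{q\in\mathcal R_n}T^{-1}\log\{p(Y)/q(Y)\}\ge-o_P(1).$$
The classes increase, so (20) can be used with arbitrarily large $n$ on any fixed class. Subtracting the results for $q$ and $q'$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Let $\Gamma(w)$ be the $T\times T$ Toeplitz matrix of an even function $w$. Put $\Gamma=\Gamma(f)$ and $P_\theta=\Gamma(f_\theta)^{-1}$, so that $s_\theta=-P_\theta Y$.

Choose $0<\delta\le1/2$, with $\delta<\min_\Theta d$ in the long-memory case. Uniformly in $\theta$, we have $f_\theta\ge c$ and $\int f_\theta\le C$, the function $1/f_\theta$ is $\delta$-Hölder, and
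$$|\partial_\theta^\alpha f_\theta|\le Cf_\theta\,(1+\log^2|\omega|)\qquad(|\alpha|\le2).$$
We shall use
$$\|\Gamma(w)\|\le T\int|w|,\qquad|\operatorname{tr}\{Q\,\Gamma(w)\}|\le T\|Q\|\int|w|,\qquad P_\theta\preceq\Gamma(1/f_\theta).$$
The last inequality follows from $x^\top P_\theta x=\sup_a\{2a\cdot x-a^\top\Gamma(f_\theta)a\}$ by maximising pointwise in frequency.

**Condition (C1).** Let $\phi_{n,j}$ and $\phi_j$ be the coefficients of the finite and infinite predictors. Baxter's inequality states that, for large $n$,
$$\sum_{j\le n}|\phi_{n,j}-\phi_j|\le C\sum_{j>n}|\phi_j|.$$
See Baxter (1962) [2] for ARMA processes, and Inoue and Kasahara (2006) [17, Theorem 4.1] for ARFIMA processes with $0<d<1/2$. The $\phi_j$ decay geometrically in the first case and are $O(j^{-1-d})$ in the second. So, with $\pi_0=1$ and $\pi_j=-\phi_{T-1,j}$, the sum $\sum_{j<T}(1+j)^\delta|\pi_j|$ is bounded.

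The Gohberg–Semencul formula [14] states that $P=\sigma_{T-1}^{-2}(L_1L_1^\top-L_2L_2^\top)$. Here $\sigma^2_{T-1}\ge c$ is the prediction variance, and $L_1,L_2$ are lower triangular Toeplitz matrices with first columns $(\pi_0,\dots,\pi_{T-1})$ and $(0,\pi_{T-1},\dots,\pi_1)$. Hence $|P_{tr}|\le C\sum_j|\pi_j\pi_{j+|t-r|}|$, which gives the Hessian bound. Also $Es_t^2=P_{tt}\le C$. The bound on $\nabla u$ is proved below.

**Condition (C2).** Split the frequencies at $|\omega|=T^{-a}$, with $a$ large. The low frequencies contribute $O(1)$ to $\|\Gamma(\partial^\alpha_\theta f_\theta)\|$. At the others, $|\partial^\alpha_\theta f_\theta|\le Cf_\theta\log^2T$. Thus
$$\|P_\theta^{1/2}\,\Gamma(\partial_\theta^\alpha f_\theta)\,P_\theta^{1/2}\|\le C\log^2T.\tag{21}$$
It follows that $\|\partial_\theta^\alpha P_\theta\|\le C\log^4T$. Since $|Y|\prec\sqrt T$, (C2) holds.

**Condition (C3).** Let $a(\omega)=\sum_{|j|\le n}a_je^{ij\omega}$ be the Fejér sum of $1/f$, so that $|a-1/f|\le Cn^{-\delta}$. For $n<t\le T-n$, expanding the squares gives
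$$E\Big(s_t+\sum_ja_jy_{t+j}\Big)^2+\Big(\int\frac1f-P_{tt}\Big)=\int\Big(a-\frac1f\Big)^2f\le Cn^{-2\delta}.\tag{22}$$
Both terms on the left are nonnegative. Truncating $-\sum a_jx_j$ at $\pm n$ gives (C3) for large $n$, since the $2n$ end sites contribute $O(n^3/T)$. For bounded $n$, use the zero function.

Relation (22) holds uniformly for all $f_\theta$. With $n=\lfloor\sqrt T\rfloor$, it bounds the trace of the nonnegative matrix $\Gamma(1/f_\theta)-P_\theta$ by $CT^{1-\delta}$. This matrix has bounded norm, so
$$\|\Gamma(1/f_\theta)-P_\theta\|_F^2\le CT^{1-\delta}.\tag{23}$$

**Condition (C4).** For $\delta$-Hölder $w$, the same Fejér bound gives $T^{-1}\|\Gamma(w)\|_F^2=\int w^2+O(T^{-\delta})$. By (23),
$$T^{-1}E|s_\theta-s|^2\ge cT^{-1}\|P_\theta-P\|_F^2\ge c'\int(1/f_\theta-1/f)^2-CT^{-\delta}.$$
The integral is at least $c''|\theta-\theta_0|^2$, by identifiability, invertibility of $I$ and compactness. Splitting at $|\omega|=1/T$ gives $\|\Gamma\|\le CT^{2d}$. The Gaussian quadratic form $|s_\theta-s|^2$ therefore has variance $O(T^{1+2d})$. As $d<1/2$, Lemma 2 gives (C4).

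**The information bound.** Suppose that $\|Q_T\|$ is bounded and $\|Q_T-\Gamma(a)\|_F^2=o(T)$, with $a$ continuous. Then
$$T^{-1}\operatorname{tr}\{Q_T\Gamma(w)\}\to\int aw\qquad\text{for integrable }w.\tag{24}$$
For bounded $w$ this follows from Cauchy–Schwarz and Fejér's theorem. The trace bound above extends it to integrable $w$.

Let $c$ be an even trigonometric polynomial. Then $\Gamma(c)\Gamma(a)-\Gamma(ca)$ has bounded rank and norm. By (23), relation (24) applies to $P$, $\Gamma(c)P$ and $\Gamma(c)P\Gamma(c)$, with $a=1/f$, $c/f$ and $c^2/f$ respectively.

Fix $h\in\mathbb R^m$, and put $g_h=h\cdot g$, $u_h=h\cdot u$ and $\dot\Gamma=\Gamma(g_hf)$. Then $\nabla u_h=P\dot\Gamma PY$. For the local field $X=\frac12\Gamma(c)Y$, relations (10) and (24) give
$$T^{-1}E(X\cdot\nabla u_h)\to\tfrac12\int cg_h,\qquad T^{-1}E(\mathcal AX)^2\to\tfrac12\int c^2.\tag{25}$$
By (21) and $\operatorname{tr}\Gamma=O(T)$, the variance of $X\cdot\nabla u_h$ is $O(T\log^4T)$. So $T^{-1}X\cdot\nabla u_h$ converges in probability.

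By (2), $E(X\cdot\nabla u_h)=-E(u_h\mathcal AX)$. Applying Cauchy–Schwarz and letting $c\to g_h$ in $L^2$ gives $\liminf h^\top I_Th\ge h^\top Ih$. Conversely, a Schur complement gives $\dot\Gamma P\dot\Gamma\preceq\Gamma(g_h^2f)$, so
$$h^\top I_Th=\frac1{2T}\operatorname{tr}(P\dot\Gamma P\dot\Gamma)\le\frac1{2T}\operatorname{tr}\{P\,\Gamma(g_h^2f)\}\to h^\top Ih.$$
Thus $I_T\to I$. Also $E|\nabla u_h|^2\le2T\|P\|\,h^\top I_Th$, which completes (C1).

Now choose a vector $(c_1,\dots,c_m)$ of even trigonometric polynomials close to $I^{-1}g$ in $L^2$. After a linear adjustment, $\frac12\int c_ag_b=\mathrm{Id}_{ab}$. By (25), $\varrho\le\operatorname{tr}I^{-1}$, and Theorem 1 applies.

**Hypotheses of Theorem 2.** The process is ergodic because it has a spectral density. Since $1/f$ is integrable, each block has nonsingular conditional covariance given the rest.

Take $\zeta(x)=-\sum_r(\int e^{ir\omega}/f)\,x_r$. Its coefficients are proportional to the autocorrelations of $(1,-\phi_1,-\phi_2,\dots)$, so $\zeta\in\mathcal Z_n$ for large $n$. Let $Q=\Gamma(1/f)-P$ and $Q_t=\sum_r|Q_{tr}|$, so that $Q_t\le C$. Split each row at $|t-r|=T^{\delta/2}$, using (23) near the diagonal and the decay bounds beyond it. This gives $\sum_tQ_t\le CT^{1-\gamma}$. Therefore
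$$|Qx|^2\le C\sum_tQ_tx_t^2\le CT^{-\gamma/2}\Big(T+\sum_tx_t^4\Big),$$
which implies (9) for large $n$ and $T$. Finally, Markov's inequality gives $\int_{\mathcal X_n}p\ge1/2$ for $n\ge2Ey_0^4$. ∎

## Appendix D: Proof of Theorem 4

**Conditions (C1)–(C4).** We have $(s_\theta)_t=\zeta_\theta(\tau_t\mathbf y)$, and the Hessian entries vanish for $|t-r|>2r_0$. All entries have uniformly bounded moments of every order. Bounding operator norms by maximal row sums gives (C1) and (C2).

For (C3), truncate each argument of $\zeta$ at $\pm n^a$. For small $a$ and large $n$ the result lies in $\mathcal G_n$ and has mean squared error $O(1/n)$. Boundary sites contribute $O(n^2/L)$.

For (C4), write $\theta=\theta_0+\lambda e$ with $|e|=1$. The function $(\zeta_\theta-\zeta)/\lambda$ extends continuously to $\lambda=0$. The resulting family is indexed by a compact set, has a polynomial envelope, and does not contain the zero function. Finite blocks have positive densities, so its second moments are bounded away from zero. The uniform ergodic theorem gives (C4).

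**Convergence of $I_T^{-1}$.** For a cube $B$ of side $l$, put
$$u_B=\dot\ell_B-E(\dot\ell_B\mid y_{B^c}),\qquad J_l=Eu_Bu_B^\top=l^\nu I_{l^\nu}.$$
The matrix $J_l$ is positive definite, because $\partial_tu_B=\dot\zeta\circ\tau_t$ for $t\in B$.

Pack $\Lambda$ with translates $B_i$ of $B$ on a grid of side $l+2r_0$. Given the coordinates outside their union, these blocks are independent. Moreover $u-\sum_iu_{B_i}$ is a function of those coordinates. Hence $J_L\succeq\#\{i\}\,J_l$, and every limit point $\Omega'$ of $I_T^{-1}$ satisfies
$$\Omega'\preceq(1+2r_0/l)^\nu I_{l^\nu}^{-1}.$$
Let $l\to\infty$ along a sequence giving any other limit point. By symmetry the two limit points coincide, so the bounded sequence $I_T^{-1}$ converges to some $\Omega$.

**The bound $\varrho\le\operatorname{tr}\Omega$.** Let $B^+$ be the $2r_0$-neighbourhood of $B$. Consider smooth compactly supported fields $w:\mathbb R^{B^+}\to\mathbb R^B$. We first show that each component of $u_B$ is an $L^2$ limit of variables $\mathcal Aw$.

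Suppose that $g(y_{B^+})\in L^2$ is orthogonal to all of them. Take
$$w=e^{-\ell_B}\,w_1(y_B)\,w_2(y_{B^+\setminus B}),$$
with $w_1$ vector-valued and $w_2$ scalar. For almost every boundary value we obtain $\int g\operatorname{div}w_1\,dy_B=0$ for all $w_1$. So $g$ does not depend on $y_B$, and it is orthogonal to $u_B$. This proves the claim.

Choose $w^1,\dots,w^m$ with $-\mathcal Aw^a$ close to $(J_l^{-1}u_B)_a$. By (2), after a linear adjustment,
$$E\{w^a\cdot\nabla(u_B)_b\}=\mathrm{Id}_{ab},\qquad\sum_aE(\mathcal Aw^a)^2\le\operatorname{tr}J_l^{-1}+\epsilon .$$
Let $X^a$ be the local field generated by $v^a=\sum_{r\in B}w^a_r\circ\tau_{-r}$. The ergodic theorem gives $T^{-1}X^a\cdot\nabla u_b\to\mathrm{Id}_{ab}$.

Except at $O(L^{\nu-1})$ sites, $X^a$ is the sum of the translates of $w^a$ for which $B^+$ fits inside $\Lambda$. By (11), the exceptional sites change $\mathcal AX^a$ by $o(\sqrt T)$ in $L^2$.

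Divide the translates into $(l+2r_0)^\nu$ classes according to their position modulo the grid. Within a class the variables $\mathcal Aw^a$ are orthogonal. Indeed, each has mean zero given the outside of its block, and the others are functions of that outside. The triangle and Cauchy–Schwarz inequalities now give
$$\varrho\le(l+2r_0)^\nu(\operatorname{tr}J_l^{-1}+\epsilon).$$
Letting $\epsilon\to0$ and then $l\to\infty$ proves (i).

**Markov chains.** Here $\dot\ell$ is a sum of stationary martingale differences. So $T^{-1}E\dot\ell\dot\ell^\top\to E\dot U\dot U^\top$, and it suffices to show that $E(\dot\ell\mid\xi)=o(\sqrt T)$ in $L^2$.

Delete the first and last $\lfloor\sqrt T\rfloor$ summands, at a cost of $O(T^{1/4})$ in $L^2$. Let $Q$ be a component of what remains. Burkholder's inequality gives $\|Q\|_4=O(\sqrt T)$.

The chain of $r_0$-tuples is irreducible and aperiodic, since the transition density is positive. It therefore converges in total variation from almost every starting point [24, Theorem 4], so the stationary chain is absolutely regular. Applying this at each of the two gaps shows that the strong mixing coefficient $\alpha_T$ between $Q$ and $\xi$ tends to zero. Davydov's covariance inequality [10] gives
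$$\|E(Q\mid\xi)\|_2^2=\operatorname{cov}\{Q,E(Q\mid\xi)\}\le C\alpha_T^{1/2}\|Q\|_4^2=o(T).$$
This proves (ii).

**Hypotheses of Theorem 2.** Conditional densities are positive. If $U$ has bounded second derivatives, then $\|\nabla^2\ell\|$ is bounded and $\zeta\in\mathcal Z_n$ for large $n$. The left side of (9) is at most $C\sum_{r\in\Lambda^+\setminus\Lambda}y_r^2=O_P(T/L)$. For $n>Ey_0^4$, the ergodic theorem gives $\Pr(Y\in\mathcal X_n\mid\xi)\to1$ in probability. Hence $p\in\mathcal R_n$ w.h.p. for large $n$, which proves (iii). ∎
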